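\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rank Gaps and First-Order Complexity\\ for Nonlinear Constraint Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

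\begin{document}
\maketitle

\begin{abstract}
First-order methods for smooth nonconvex problems with equality constraints over a convex set are analyzed under many different constraint qualifications. We identify a quantity that governs their cost when every gradient, Jacobian--vector product, and projection is counted. This \emph{rank gap} $k$ is the number of dimensions by which a quantitative constant rank condition fails near the feasible set. Assume the local non-singularity condition, bounded and Lipschitz first derivatives, and a nearly feasible start. Then $\widetilde O((k+1)^{3/2}\epsilon^{-2})$ oracle calls yield a point with stationarity residual $\epsilon$ and constraint violation $\epsilon^2$. The hidden factor involves the smoothness and regularity constants and the initial objective gap, but not the numbers of variables and constraints. Conversely, for small $\epsilon$ and $49\le k\le\epsilon^{-2}$, every deterministic method needs $\Omega(k^{1/3}\epsilon^{-2})$ calls for the same task, even under global non-singularity and Robinson's condition. The upper bound rests on a result for convex minimization. If the Hessian of an $L$-smooth convex function has at most $k$ eigenvalues below $\mu$ at almost every point, then the function can be minimized with $\widetilde O((k+1)^{3/2}\sqrt{L/\mu})$ evaluations of its value and gradient, where accuracy and initial distance enter only logarithmically. The flat directions may be unknown and may vary from point to point.
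\end{abstract}

\section{Introduction}

In this report, we study how the regularity of a constraint system affects the cost of solving
\begin{equation}\label{eq:P}
 \min_{x\in\cX} f(x)\quad\text{s.t.}\quad g(x)=0. \tag{P}
\end{equation}
Here $\cX\subseteq\RR^d$ is closed and convex, and $f:\RR^d\to\RR$ and $g:\RR^d\to\RR^n$ are continuously differentiable. The feasible set is denoted by $\cK$. Inequalities $h(x)\le0$ are included by writing $h(x)+s=0$ with $s\ge0$. We call $x\in\cX$ an \emph{$(\epsilon,\delta)$-KKT point} if, for some $\lambda\in\RR^n$,
\begin{equation}\label{eq:kkt}
 \dist\big(\nabla f(x)+J_g(x)^\top\lambda,\,-\cN_\cX(x)\big)\le\epsilon,\qquad \|g(x)\|\le\delta .
\end{equation}
The usual $\epsilon$-KKT points correspond to $\delta=\epsilon$. Our upper bounds are for the stronger requirement $\delta=\epsilon^2$.

Zuo, Lin, Liu, and Xu \cite{source} compare five constraint qualifications (CQs) and regularity conditions (RCs) that appear in complexity analyses of \eqref{eq:P}. Under compactness or boundedness assumptions, they show that the local non-singularity condition (LNSC) follows from each of the other four. This leaves a quantitative question: what does a stronger condition gain in complexity?

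If convex subproblems are solved for free, LNSC is already sufficient. The prox-linear method of \cite{sepi} uses $O(\epsilon^{-2})$ first-order oracle calls under LNSC, which is the optimal order even without constraints \cite{carmon}. The question therefore concerns the work inside the subproblems, namely the Jacobian--vector products and the projections onto $\cX$.

Existing approaches control this work in three ways. The first accepts a larger power of $1/\epsilon$. The bound $\widetilde O(\epsilon^{-3})$ holds for the prox-linear method with first-order subsolvers \cite{dp} and for a penalty method under global non-singularity \cite{lmx}; see \cite{ldhc} for recent work on acceleration. For the related nonconvex--concave minimax problem, the optimal exponent is $5/2$ or $3$, depending on the notion of stationarity \cite{pzl}. The second approach applies a cutting-plane method to the multipliers \cite{xu}. It keeps the exponent but pays a factor polynomial in the number of constraints. The third assumes enough structure to exclude ill-conditioning. Examples are affine constraints over a polyhedron, where Hoffman-type constants are available \cite{zl}, and the extended relaxed constant rank constraint qualification (rCRCQ), which gives a smooth exact penalty \cite{xiao}.

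None of these approaches benefits from a large nonlinear system being only slightly degenerate. The clustering model in \cite[Section~4]{source} is such a system. It has one constraint per data point and violates the extended rCRCQ, yet the two ranks compared by that condition differ by only one. We show that the difference between these ranks can replace the number of constraints in the complexity bound, and that a polynomial dependence on it is necessary for $(\epsilon,\epsilon^2)$-KKT points.

The main difficulty is that the degenerate directions are not given and change with the active face of $\cX$. For a convex quadratic, conjugate gradients can deflate a few small eigenvalues \cite{al}. For nonquadratic functions, related results use a known low-dimensional block of variables \cite{gladin}, a fixed orthogonal decomposition \cite{kelner}, or a local growth condition along a smooth ravine \cite{ddj}. We are not aware of a global, dimension-free result that assumes only a bound on the number of small Hessian eigenvalues. Theorem~\ref{thm:convex} provides one.

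\subsection*{Notation}
Norms are Euclidean, and $J_g$ is the Jacobian of $g$. We write $\cP_\cX$, $\cN_\cX$, and $\cT_\cX$ for the projection onto $\cX$ and its normal and tangent cones, and $\lin\cT:=\cT\cap(-\cT)$. The subspace parallel to the affine hull of $\cX$ is $\cE$. We set $\cX_B:=\{x\in\cX:\|g(x)\|\le B\}$. The symbol $\widetilde O$ hides powers of logarithms.

\section{Regularity Conditions and the Rank Gap}\label{sec:cond}

The first four conditions below are taken from the list in \cite[Section~2]{source}. The remaining entry of that list, the uniform Mangasarian--Fromovitz CQ, is shown there to be equivalent to (iii) for the slack reformulation. Condition (v) is introduced here.

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \textbf{LNSC.} There are $\sigma,B>0$ such that
\begin{equation}\label{eq:lnsc}
 \sigma\|g(x)\|\le\dist\big(J_g(x)^\top g(x),-\cN_\cX(x)\big),\qquad\forall x\in\cX_B .
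\end{equation}

\item \textbf{Global non-singularity condition (GNSC).} Inequality \eqref{eq:lnsc} holds on all of $\cX$.

\item \textbf{Uniform Robinson CQ (RCQ).} $J_g(x)\cT_\cX(x)=\RR^n$ for every $x\in\cK$.

\item \textbf{Extended rCRCQ.} For some integer $r\ge1$, we have $\dim J_g(x)\cE=r$ at points of the affine hull of $\cX$ near $\cK$, and $\dim J_g(x)\lin\cT_\cX(x)=r$ at points of $\cX$ near $\cK$.

\item \textbf{Rank gap at most $k$, with constants $(\sigma,B,\Lambda)$.} There is an integer $r$ such that, for every $x\in\cX_B$, we have $\dim J_g(x)\cE\le r$ and there is a subspace $\cW_x\subseteq\lin\cT_\cX(x)$ of dimension at least $r-k$ with
\begin{equation}\label{eq:gap}
 \|J_g(x)v\|\ge\sigma\|v\|,\qquad
 \dist(x+tv,\cX)\le\tfrac\Lambda2t^2\|v\|^2+o(t^2)\ \ (t\to0),\qquad\forall v\in\cW_x .
\end{equation}
\end{enumerate}

The constant $\Lambda$ bounds the curvature of $\cX$ along $\cW_x$. No continuity of $\cW_x$ is required, and our method uses neither $r$ nor $\cW_x$. Every system has rank gap at most $n$. For polyhedral sets, condition (v) reduces to a comparison of the two ranks in (iv).

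\begin{proposition}\label{prop:poly}
Let $\cX$ be a polyhedron, and let $\cX_{B_0}$ be compact for some $B_0>0$. Suppose that $\dim J_g(x)\cE\le r$ for all $x\in\cX$ near $\cK$, and that $\dim J_g(x)\lin\cT_\cX(x)\ge r-k$ for all $x\in\cK$. Then the rank gap is at most $k$, with $\Lambda=0$ and some $\sigma,B>0$. In particular, the extended rCRCQ gives rank gap zero in this setting.
\end{proposition}

\begin{proof}
For $x\in\cK$, choose a subspace $\cW\subseteq\lin\cT_\cX(x)$ of dimension $\max\{r-k,0\}$ on which $J_g(x)$ is injective. Let $y\in\cX$ be close to $x$. Every inequality of $\cX$ that is active at $y$ is active at $x$, so $y+tv\in\cX$ for $v\in\cW$ and small $|t|$. By continuity, $J_g(y)$ is bounded below on $\cW$, uniformly in a neighborhood of $x$. Finitely many such neighborhoods cover $\cK$. Since $\cX_{B_0}$ is compact, their union contains $\cX_B$ for small $B$.
\end{proof}

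For inequalities $h(x)\le0$ on $\RR^d$ in slack form, the difference of the two ranks at a feasible point is the number of active constraints minus the rank of their gradients. Even a gap of one permits arbitrarily ill-conditioned linearizations. For example, the constraints $x_2\le0$ and $x_2-x_1^2\le0$ satisfy the Mangasarian--Fromovitz CQ and have gap one at the origin. Their Jacobian has a singular value of order $|x_1|$ nearby.

An \emph{oracle call} takes $x,v\in\RR^d$ and $\lambda\in\RR^n$ and returns
\[
 f(x),\quad\nabla f(x),\quad g(x),\quad J_g(x)v,\quad J_g(x)^\top\lambda,\quad\cP_\cX(x).
\]
An algorithm is given the dimensions, the starting point $x_0$, and the constants below. It accesses the problem only through this oracle.

\begin{assumption}\label{ass}
Let $L\ge1$, $\sigma,B\in(0,1]$, and $\Lambda\ge0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item On $\cX$, both $\nabla f$ and $J_g$ are $L$-Lipschitz and have norm at most $L$.
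\item LNSC holds with $(\sigma,B)$, and the rank gap is at most $k$ with $(\sigma,B,\Lambda)$.
\item The point $x_0\in\cX$ satisfies $\|g(x_0)\|\le B/4$ and $f(x_0)-\inf_\cX f\le L$.
\end{enumerate}
\end{assumption}

Our \textbf{main results} are collected in Table~\ref{tab}. Section~\ref{sec:convex} treats convex functions with few flat directions. Section~\ref{sec:upper} applies the resulting method to prox-linear subproblems and proves the upper bounds. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:bm} shows that the clustering model has rank gap one.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Conditions in addition to Assumption~\ref{ass} & Oracle calls & Reference\\
\hline
none & $\widetilde O\big((k+1)^{3/2}\epsilon^{-2}\big)$ & Theorem~\ref{thm:upper}\\
$f$ strongly convex, $g$ affine & $\widetilde O\big((k+1)^{3/2}\big)$ & Corollary~\ref{cor:sc}\\
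GNSC, uniform RCQ, $f$ quadratic, $g$ affine & $\Omega\big(\min\{k,\epsilon^{-2}\}^{1/3}\epsilon^{-2}\big)$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Deterministic complexity of finding an $(\epsilon,\epsilon^2)$-KKT point. The lower bound is for $k\ge49$, $\epsilon\le1/256$, and $(L,\sigma,B,\Lambda)=(3,\frac12,1,1)$.}\label{tab}
\end{table}

For the constants in the caption, the two bounds give a dichotomy. The dimension-free deterministic complexity of finding an $(\epsilon,\epsilon^2)$-KKT point is $\widetilde O(\epsilon^{-2})$ if and only if the allowed gap $k$ is at most polylogarithmic in $1/\epsilon$. Adding GNSC and uniform RCQ to LNSC does not change this conclusion.

\section{Relationships between the rank gap and the oracle complexity}

\subsection{Convex functions with few flat directions}\label{sec:convex}

Throughout this subsection, $\phi:\RR^n\to\RR$ is convex with an $\bar L$-Lipschitz gradient, and it attains its minimum $\phi^*$ at a point $z^*$ with $\|z^*\|\le R$. For some $\mu\in(0,\bar L]$, we assume that
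\begin{equation}\label{eq:flat}
 \nabla^2\phi(z)\text{ has at most $k$ eigenvalues smaller than $\mu$, for almost every $z$.}
\end{equation}
An \emph{evaluation} returns $\phi(z)$ and $\nabla\phi(z)$. Although \eqref{eq:flat} is a pointwise condition, convexity turns it into a restriction on entire sublevel sets.

\begin{lemma}\label{lem:seg}
Suppose that $\{z:\phi(z)\le\phi^*+E\}$ contains $2k+2$ segments of length at least $s$ with pairwise orthogonal directions. Then $s^2\le384(k+1)E/\mu$.
\end{lemma}

\begin{proof}
Let $q:=2k+2$ and $h:=s/(4q)$. Denote the unit directions by $e_1,\dots,e_q$ and the average of the midpoints by $c$. Define $\psi(\xi):=\phi(c+\sum_i\xi_ie_i)$. If $\xi\in[-2h,2h]^q$, then $c+\sum_i\xi_ie_i$ is an average of one point from each segment, so $\psi(\xi)\le\phi^*+E$. By convexity,
\begin{equation}\label{eq:seg1}
 \ip{\nabla\psi(\xi)}{\xi}\le\psi(2\xi)-\psi(\xi)\le E,\qquad\forall\xi\in[-h,h]^q .
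\end{equation}

Let $\xi$ be uniformly distributed on $[-h,h]^q$, and set $w_i:=(h^2-\xi_i^2)/2$. Then $0\le w_i\le h^2/2$ and $\mathbb Ew_i=h^2/3$. Integration by parts in each coordinate gives
\[
 \mathbb E\ip{\nabla\psi(\xi)}{\xi}=\mathbb E\sum_iw_i\,\partial_{ii}\psi(\xi).
\]
Wherever \eqref{eq:flat} holds, we have $\nabla^2\phi\succeq\mu(I-P)$ for an orthogonal projector $P$ of rank at most $k$. Since $\sum_i\|Pe_i\|^2\le k$, it follows that $\sum_iw_i\partial_{ii}\psi\ge\mu(\sum_iw_i-kh^2/2)$. Hence
\begin{equation}\label{eq:seg2}
 \mathbb E\ip{\nabla\psi(\xi)}{\xi}\ge\mu h^2\Big(\frac q3-\frac k2\Big)\ge\frac{\mu h^2q}{12}=\frac{\mu s^2}{192q},
\end{equation}
provided that \eqref{eq:flat} holds almost everywhere on the slice through $c$. By Fubini's theorem, this is the case for almost every $c\in\RR^n$. The left side of \eqref{eq:seg2} is continuous in $c$, so \eqref{eq:seg2} holds for every $c$. Combining it with \eqref{eq:seg1} proves the claim.
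\end{proof}

Our method maintains a subspace $V$ of discovered flat directions and searches over $V$ by cutting planes. A cut that ignores $V^\perp$ needs an approximate subgradient whose component in $V^\perp$ is very small, and ordinary proximal steps produce one too slowly. We therefore \emph{double} the displacement before each proximal step. If the iterates escape, they reveal a long segment in a sublevel set. If they stay bounded, an average of their gradients has an exponentially small component in $V^\perp$. Alternating extrapolation with relaxation goes back to the ravine method \cite{gt}, and our treatment of inexact proximal steps follows \cite{ss}.

\begin{lemma}\label{lem:probe}
Let $V\subseteq\RR^n$ be a subspace, $\eta\ge2/\bar L$, and $\tau\le\phi^*$. Let $z$ satisfy $\Delta:=\phi(z)-\tau>0$, and set
\[
 \ell:=\sqrt{\eta\Delta/32},\qquad T:=\big\lceil\log_2\big(2+(2R+\|z\|)/\ell\big)\big\rceil .
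\]
With $O\big(T\sqrt{\eta\bar L}\log(\eta\bar L)\big)$ evaluations, we can compute one of the following:
\begin{enumerate}[itemsep=0pt]
\item[\rm(S)] a point $y\in z+V^\perp$ with $\|y-z\|>\ell/2$ and $\phi(y)\le\tau+2\Delta$;
\item[\rm(D)] a point $y\in z+V^\perp$ with $\|y-z\|\le2\ell$ and $\phi(y)\le\tau+\frac{15}{16}\Delta$;
\item[\rm(C)] a vector $a\in V$ with $\phi(z')\ge\tau+\frac34\Delta+\ip{a}{z'-z}$ whenever $\|z'\|\le2R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the projector onto $V^\perp$, and let $u_0:=0$. For $j=1,\dots,T$, compute $y_j\in z+V^\perp$ such that
\begin{equation}\label{eq:double}
 \|y_j-z-u_j\|\le\ell/2,\qquad\text{where}\quad u_j:=2u_{j-1}-\eta Q\nabla\phi(y_j).
\end{equation}
If $\|u_j\|>\ell$, stop and return $y_j$ as outcome (S). Otherwise, if $\phi(y_j)\le\tau+\frac{15}{16}\Delta$, stop and return $y_j$ as outcome (D). Thus $\|u_{j-1}\|\le\ell$ whenever step $j$ is executed.

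Condition \eqref{eq:double} says that $\eta\|Q\nabla\chi(y_j)\|\le\ell/2$, where
\[
 \chi(y):=\phi(y)+\tfrac1{2\eta}\|y-z-2u_{j-1}\|^2 .
\]
This function is strongly convex with condition number at most $1+\eta\bar L$. Since $\|\nabla\phi(z)\|^2\le2\bar L\Delta$, we have $\eta\|\nabla\chi(z)\|\le(8\sqrt{\eta\bar L}+2)\ell$. Nesterov's accelerated method \cite{nesterov} on $z+V^\perp$, started at $z$, therefore achieves \eqref{eq:double} in $O(\sqrt{\eta\bar L}\log(\eta\bar L))$ evaluations.

Because $y_j-z\in V^\perp$ and $\ip{b}{b'}\le\frac14\|b+b'\|^2$ for all vectors $b,b'$, every step satisfies
\begin{equation}\label{eq:ip}
 \ip{\nabla\phi(y_j)}{y_j-z}=\frac1\eta\ip{2u_{j-1}-u_j}{y_j-z}
 \le\frac{(2\ell+\ell/2)^2}{4\eta}\le\frac\Delta{16}.
\end{equation}
By convexity, $\phi(y_j)\le\phi(z)+\Delta/16$. Together with \eqref{eq:double}, this verifies (S) and (D).

Suppose that all $T$ steps are completed without stopping. Let
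\[
 \bar g:=\frac1{2^T-1}\sum_{j=1}^T2^{T-j}\nabla\phi(y_j),\qquad a:=(I-Q)\bar g .
\]
The recursion gives $u_T=-\eta(2^T-1)Q\bar g$. Hence, for $\|z'\|\le2R$,
\[
 |\ip{Q\bar g}{z'-z}|\le\frac{\ell(2R+\|z\|)}{\eta(2^T-1)}\le\frac{\ell^2}\eta=\frac\Delta{32}.
\]
We now average the linearizations of $\phi$ at the points $y_j$, with the weights that define $\bar g$. Using \eqref{eq:ip} and $\phi(y_j)>\tau+\frac{15}{16}\Delta$, we obtain $\phi(z')\ge\tau+\frac78\Delta+\ip{\bar g}{z'-z}$. This gives (C).
\end{proof}

We use Vaidya's method \cite{vaidya} in the following form. Given $m$ and $0<\varrho\le R$, it proposes points $\xi_i\in\RR^m$ one at a time and receives a nonzero vector $c_i$ after each. Each round takes $\mathrm{poly}(m)$ arithmetic operations. After $O(m\log(2mR/\varrho))$ rounds, whatever vectors it received, the set
\begin{equation}\label{eq:vaidya}
 \{\xi\in[-2R,2R]^m:\ip{c_i}{\xi-\xi_i}\le0\ \ \forall i\}
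\end{equation}
contains no ball of radius $\varrho$.

\begin{theorem}\label{thm:convex}
Suppose that \eqref{eq:flat} holds and $0<\bar\epsilon\le\bar LR^2/2$. Given $(\bar L,\mu,k,R,\bar\epsilon)$, a deterministic method finds $z$ with $\phi(z)-\phi^*\le\bar\epsilon$ using
\[
 O\Big((k+1)^{3/2}\sqrt{\bar L/\mu}\;\Gamma^6\Big)\ \text{evaluations},\qquad
 \Gamma:=\log\Big(2(k+1)\frac{\bar L}\mu\cdot\frac{\bar LR^2}{\bar\epsilon}\Big),
\]
where the hidden constant is absolute. The method starts at the origin and evaluates $\phi$ only at linear combinations of earlier gradients. It uses $O(mn)+\mathrm{poly}(m)$ further arithmetic operations per evaluation, where $m=O((k+1)\Gamma)$.
\end{theorem}

\begin{proof}
Set $\eta:=2^{18}(k+1)/\mu$ and $m:=(2k+1)\lceil\log_2(10\bar LR^2/\bar\epsilon)\rceil$. The method runs in phases and maintains $(\bar z,\tau,\Delta_0)$ with
\[
 \tau\le\phi^*\le\phi(\bar z)\le\tau+\Delta_0 .
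\]
Initially, $\bar z=0$, $\Delta_0=\bar LR^2/2$, and $\tau=\phi(0)-\Delta_0$. Each phase either finds a point with value at most $\tau+\frac34\Delta_0$ or proves that $\phi^*>\tau+\frac14\Delta_0$. We update $\bar z$ in the first case and $\tau$ in the second, and then multiply $\Delta_0$ by $3/4$. We stop when $\Delta_0\le\bar\epsilon$, which takes $O(\Gamma)$ phases.

\emph{Description of a phase.} Let $S:=\{z:\|z\|\le2R,\ \phi(z)\le\tau+\Delta_0/2\}$ and $\varrho:=\sqrt{\Delta_0/(2\bar L)}$. We keep an orthonormal list $e_1,\dots,e_p$, initially empty, and denote its span by $V$. We run Vaidya's method in $\RR^m$ and answer each proposal $\xi$ as follows.
\begin{enumerate}[itemsep=1pt]
\item Set $v:=\sum_{i\le p}\xi_ie_i$. If $\|v\|>2R$, set $a:=v$ and go to step 3. Otherwise set $z:=v$.
\item If $\phi(z)\le\tau+\frac34\Delta_0$, end the phase with this point. Otherwise apply Lemma~\ref{lem:probe}. In case (D), set $z:=y$ and repeat step 2. In case (S), append $(y-z)/\|y-z\|$ to the list and return to step 1 with the same $\xi$. In case (C), go to step 3.
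\item If $a=0$, end the phase and declare $\phi^*>\tau+\frac14\Delta_0$. Otherwise answer with the vector $c:=(\ip a{e_1},\dots,\ip a{e_p},0,\dots,0)$.
\end{enumerate}
If Vaidya's method completes all its rounds, we also declare $\phi^*>\tau+\frac14\Delta_0$.

\emph{The list never exceeds $m$ vectors.} In every application of Lemma~\ref{lem:probe},
\[
 \tfrac34\bar\epsilon<\Delta\le\phi(v)-\tau\le\Delta_0+\tfrac92\bar LR^2\le5\bar LR^2 .
\]
This range is covered by $m/(2k+1)$ intervals of the form $(D/2,D]$. Consider the outcomes (S) whose $\Delta$ lies in one such interval. The segments $[z,y]$ have pairwise orthogonal directions, have squared length greater than $\eta D/256$, and lie in $\{\phi\le\phi^*+2D\}$. If there were $2k+2$ of them, Lemma~\ref{lem:seg} would give $\eta\le256\cdot768(k+1)/\mu$, contrary to the choice of $\eta$. So each interval contributes at most $2k+1$ vectors.

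\emph{The declarations are correct.} At step 3, we have $a\in V$ and
\begin{equation}\label{eq:cut}
 \ip a{z'-v}<0,\qquad\forall z'\in S .
\end{equation}
This is clear if $\|v\|>2R$. In case (C), it follows from $z-v\in V^\perp$ and $\frac34\Delta>\frac12\Delta_0$. Suppose now that $\phi^*\le\tau+\frac14\Delta_0$. By smoothness, $S$ contains the ball of radius $\varrho\le R/2$ around $z^*$, so \eqref{eq:cut} excludes $a=0$. Let $e_1,\dots,e_{p'}$ be the final list, and consider
\[
 \big\{(\ip{z'}{e_1},\dots,\ip{z'}{e_{p'}}):z'\in S\big\}\times[-2R,2R]^{m-p'} .
\]
This set contains a ball of radius $\varrho$. Each answer $c$ vanishes on the coordinates that were unassigned when it was given. By \eqref{eq:cut}, the set therefore lies in \eqref{eq:vaidya}, and Vaidya's method cannot complete its rounds.

\emph{Cost.} Step 1 is executed $O(m\Gamma)$ times per phase. After each execution, there are $O(\Gamma)$ outcomes (D), because each shrinks $\Delta$ by the factor $15/16$. Each of them moves $z$ by $O(R\sqrt{\eta\bar L})$, and $\ell^2\ge\eta\bar\epsilon/64$. Hence $T=O(\Gamma)$, and one application of Lemma~\ref{lem:probe} costs $O(\sqrt{\eta\bar L}\,\Gamma^2)$ evaluations. Multiplying these counts by the number of phases gives the stated bound. All vectors formed by the method are linear combinations of gradients, and applying $Q$ takes $O(mn)$ operations.
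\end{proof}

\begin{remark}
Condition \eqref{eq:flat} is used only to bound the length of the list. Thus $k$ need not be known. We may start with the guess $k=1$, and double the guess and restart the phase whenever the list overflows. This changes the bound by a constant factor.
\end{remark}

\subsection{An upper bound under LNSC}\label{sec:upper}

We apply the prox-linear method \cite{dp} to an exact penalty function, as is done in \cite{sepi} with a smoothed penalty. The new part is the solution of the subproblems. Under Assumption~\ref{ass}, define
\begin{equation}\label{eq:par}
 \rho:=\frac{8L}{\sigma B},\qquad\gamma:=\frac{\sigma B}{6\rho L^2},\qquad
 p(u):=\rho\|u\|+\tfrac12\|u\|^2,\qquad F:=f+p\circ g .
\end{equation}
The conjugate of $p$ is $p^*(\lambda)=\frac12\max\{\|\lambda\|-\rho,0\}^2$. Fix $x\in\cX_{B/2}$ and write $J:=J_g(x)$. The dual of the prox-linear subproblem at $x$ is to minimize
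\begin{equation}\label{eq:dual}
 \phi(\lambda):=p^*(\lambda)-\ip\lambda{g(x)}+\max_{y\in\cX}\Big\{-\ip{\nabla f(x)+J^\top\lambda}{y-x}-\tfrac1{2\gamma}\|y-x\|^2\Big\}.
\end{equation}
The maximum is attained at $y(\lambda):=\cP_\cX(\zeta(\lambda))$, where $\zeta(\lambda):=x-\gamma(\nabla f(x)+J^\top\lambda)$. Consequently,
\begin{equation}\label{eq:grad}
 \nabla\phi(\lambda)=\nabla p^*(\lambda)-g(x)-J(y(\lambda)-x).
\end{equation}
One evaluation of $\phi$ and $\nabla\phi$ takes three oracle calls. The function $\phi$ is convex, and its gradient is $2$-Lipschitz because $\gamma L^2\le1/48$. The next lemma converts the rank gap into \eqref{eq:flat}.

\begin{lemma}\label{lem:dual}
Suppose that Assumption~\ref{ass} holds and $x\in\cX_{B/2}$.
\begin{enumerate}[label={\rm(\alph*)},itemsep=1pt]
\item If $\|\nabla\phi(\lambda)\|\le1$, then $\|\lambda\|\le2\rho$. If $\|\lambda\|\le2\rho$, then $y(\lambda)\in\cX_B$.
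\item The subspace $\cH:=J\cE+\RR g(x)$ satisfies $\nabla\phi(\cH)\subseteq\cH$. The restriction $\phi|_\cH$ has a minimizer of norm at most $2\rho$. It satisfies \eqref{eq:flat} with $k+1$ in place of $k$ and with $\mu:=\gamma\sigma^2/(4(1+\Lambda))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=y(\lambda)$ and $\zeta=\zeta(\lambda)$. Since $x\in\cX$, both $\|y-x\|$ and $\|\zeta-y\|$ are at most $\|\zeta-x\|\le\gamma L(1+\|\lambda\|)$. If $\|\nabla\phi(\lambda)\|\le1$, then \eqref{eq:grad} gives
\[
 \|\lambda\|-\rho\le\tfrac32+\tfrac1{48}(1+\|\lambda\|).
\]
As $\rho\ge8$, this implies $\|\lambda\|\le2\rho$. If $\|\lambda\|\le2\rho$, then
\begin{equation}\label{eq:near}
 \max\{\|y-x\|,\|\zeta-y\|\}\le3\gamma L\rho=\frac{\sigma B}{2L},
\end{equation}
so $\|g(y)\|\le B$. This proves (a).

The inclusion $\nabla\phi(\cH)\subseteq\cH$ follows from \eqref{eq:grad}. Taking $y=x$ in \eqref{eq:dual} shows that $\phi$ is coercive. Thus $\phi|_\cH$ has a minimizer. The gradient $\nabla\phi$ vanishes there, so (a) bounds its norm.

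Let $\lambda\in\cH$ be a point at which the gradient of $\phi|_\cH$ is differentiable. If $\|\lambda\|>2\rho$, then $\nabla^2p^*(\lambda)\succeq\frac12I$, and no eigenvalue is smaller than $\mu$. Suppose that $\|\lambda\|\le2\rho$. Then \eqref{eq:gap} applies at $y$, and \eqref{eq:near} gives $\|Jv\|\ge\frac\sigma2\|v\|$ for $v\in\cW_y$. Hence $J\cW_y\subseteq\cH$ has dimension at least $r-k$, while $\dim\cH\le r+1$.

Take $v\in\cW_y$ and $h:=Jv$. By \eqref{eq:gap}, there are points
\[
 y_t=y-t\mu v+e_t\in\cX,\qquad\|e_t\|\le\tfrac\Lambda2t^2\mu^2\|v\|^2+o(t^2).
\]
We use $y_t$ as a trial point in the maximum that defines $\phi(\lambda+th)$. By convexity of $p^*$,
\[
 \phi(\lambda+th)-\phi(\lambda)-t\ip{\nabla\phi(\lambda)}h
 \ge-t\ip h{J(y_t-y)}+\tfrac1\gamma\ip{\zeta-y}{y_t-y}-\tfrac1{2\gamma}\|y_t-y\|^2 .
\]
The normal vector $\zeta-y$ is orthogonal to $v\in\lin\cT_\cX(y)$ and has norm at most $1$. The right side is therefore at least
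\[
 t^2\Big(\mu\|h\|^2-\frac{(1+\Lambda)\mu^2}{2\gamma}\|v\|^2\Big)+o(t^2)\ \ge\ \frac\mu2t^2\|h\|^2+o(t^2),
\]
where we used $\|v\|\le2\|h\|/\sigma$. So the Hessian form is at least $\mu\|h\|^2$ on a subspace of codimension at most $k+1$ in $\cH$. The Courant--Fischer theorem completes the proof.
\end{proof}

For $\epsilon\in(0,1]$, let $\theta:=\gamma\epsilon^2/(64\rho)$. Starting from $x=x_0$, our algorithm repeats the following step.
\begin{quote}
Apply Theorem~\ref{thm:convex} to \eqref{eq:dual}, with the parameters of Lemma~\ref{lem:dual} and $\bar\epsilon=\theta^2/4$, to obtain $\lambda$ with $\|\nabla\phi(\lambda)\|\le\theta$. Set $y:=y(\lambda)$. If $\|y-x\|\le\gamma\epsilon/2$, return $(y,\lambda)$. Otherwise set $x:=y$.
\end{quote}
The method of Theorem~\ref{thm:convex} stays in the span of the gradients, and hence in $\cH$. Its guarantee for $\phi|_\cH$ thus applies without any knowledge of $\cH$.

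\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the algorithm returns an $(\epsilon,\epsilon^2)$-KKT point after $O(\epsilon^{-2})$ steps and
\[
 O\Big((k+1)^{3/2}\,\epsilon^{-2}\log^6\frac{2(k+1)}\epsilon\Big)
\]
oracle calls. The hidden constants depend only on $L$, $1/\sigma$, $1/B$, and $\Lambda$, and are polynomial in them.
\end{theorem}

\begin{proof}
We prove by induction that $F(x)\le F(x_0)$ at the start of each step. This inequality implies $\rho\|g(x)\|\le2L+\rho B/4$. Thus $x\in\cX_{B/2}$, and Lemma~\ref{lem:dual} gives $\|\lambda\|\le2\rho$ and $y\in\cX_B$. Let $s:=y-x$ and $u:=\nabla p^*(\lambda)$. We have
\begin{equation}\label{eq:opt}
 \nabla f(x)+J^\top\lambda+s/\gamma\in-\cN_\cX(y),\qquad\lambda\in\partial p(u),\qquad\|g(x)+Js-u\|\le\theta .
\end{equation}
In particular,
\begin{equation}\label{eq:err}
 e:=\|g(y)-u\|\le\tfrac L2\|s\|^2+\theta .
\end{equation}

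We first establish descent. The three relations in \eqref{eq:opt} give
\[
 \ip{\nabla f(x)+J^\top\lambda}s\le-\|s\|^2/\gamma,\qquad
 p(u)\le p(g(x))+\ip\lambda{Js}+2\rho\theta .
\]
The subgradients of $p$ at $g(y)$ have norm at most $2\rho$, so $p(g(y))\le p(u)+2\rho e$. Adding these inequalities to the descent inequality for $f$, and using $3\rho L\le1/(2\gamma)$, we obtain
\[
 F(y)\le F(x)-\frac{\|s\|^2}{2\gamma}+4\rho\theta .
\]
If the algorithm does not stop, then $4\rho\theta=\gamma\epsilon^2/16\le\|s\|^2/(4\gamma)$, and hence
\begin{equation}\label{eq:desc}
 F(x)-F(y)\ge\frac{\|s\|^2}{4\gamma}\ge4\rho\theta=\frac{\gamma\epsilon^2}{16}.
\end{equation}
This closes the induction. Since $F(x_0)-\inf_\cX F\le\rho$, there are at most $1+16\rho/(\gamma\epsilon^2)$ steps. Theorem~\ref{thm:convex} bounds the cost of each.

We next verify stationarity. By \eqref{eq:opt}, every step satisfies
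\begin{equation}\label{eq:res}
 \dist\big(\nabla f(y)+J_g(y)^\top\lambda,-\cN_\cX(y)\big)\le\big(\gamma^{-1}+L+2\rho L\big)\|s\|\le2\|s\|/\gamma .
\end{equation}
At termination, the right side is at most $\epsilon$.

It remains to verify feasibility. At termination, \eqref{eq:err} gives $e\le\gamma\epsilon^2/4$. There is nothing more to prove if $u=0$ or $g(y)=0$. Otherwise $\|\lambda\|>\rho$, and $\lambda/\|\lambda\|=u/\|u\|$ lies within $2e/\|g(y)\|$ of $g(y)/\|g(y)\|$. LNSC at $y$ and \eqref{eq:res} then yield
\[
 \sigma\le\frac{\dist(J_g(y)^\top\lambda,-\cN_\cX(y))}{\|\lambda\|}+\frac{2Le}{\|g(y)\|}
 \le\frac{2L}\rho+\frac{2Le}{\|g(y)\|}.
\]
Since $2L/\rho\le\sigma/2$, we conclude that $\|g(y)\|\le4Le/\sigma\le\epsilon^2$.
\end{proof}

For strongly convex problems with arbitrary affine constraints, a power of $1/\epsilon$ is unavoidable \cite{ox}, whereas logarithms suffice if there are $O(1)$ constraints \cite{xu}. The next result shows that, under LNSC, a bounded rank gap is enough.

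\begin{corollary}\label{cor:sc}
Suppose that Assumption~\ref{ass} holds, $f$ is $\alpha$-strongly convex on $\cX$, and $g$ is affine. Then the same algorithm stops after $O\big((k+1)^{3/2}\log^7(2(k+1)/\epsilon)\big)$ oracle calls, where the constant also depends on $\alpha$.
\end{corollary}

\begin{proof}
Here $e\le\theta$. For every $x'\in\cX$, the inclusion $\lambda\in\partial p(u)$ gives
\[
 p(g(x'))\ge p(g(y))+\ip\lambda{J(x'-y)}-4\rho\theta .
\]
Combining this with strong convexity and \eqref{eq:res}, and then using \eqref{eq:desc}, we find that every nonterminal step satisfies
\[
 F(y)-\inf_\cX F\le4\rho\theta+\frac{2\|s\|^2}{\alpha\gamma^2}\le\Big(1+\frac8{\alpha\gamma}\Big)\big(F(x)-F(y)\big).
\]
So $F-\inf_\cX F$ decreases geometrically. By \eqref{eq:desc}, the algorithm stops once this quantity is below $\gamma\epsilon^2/16$, which takes $O(\log(2/\epsilon))$ steps.
\end{proof}

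\subsection{A lower bound under GNSC and uniform RCQ}\label{sec:lower}

We now show that a power of $k$ must multiply $\epsilon^{-2}$ in Theorem~\ref{thm:upper}. The proof uses the standard technique of hiding a chain of coordinates by an adversarial rotation \cite{ny,carmon}. Chains of affine constraints appear in \cite{ox,llx}, and a quadratic objective over a polytope is used for a different lower bound in \cite{barrier}. The additional requirement here is that the rank gap stay bounded at every point of $\cX$, however long the chain is.

\begin{theorem}\label{thm:lower}
Let $k\ge49$ and $0<\epsilon^2\le\delta\le\epsilon/256$, and set
\[
 M:=\Big\lfloor\min\Big\{\frac k{49},\Big(\frac\epsilon{256\,\delta}\Big)^2\Big\}^{1/3}\Big\rfloor .
\]
For every deterministic algorithm, there is an instance of \eqref{eq:P} on which it needs more than $M/(512\epsilon^2)$ oracle calls to return an $(\epsilon,\delta)$-KKT point. The instance has quadratic $f$ and affine $g$. It satisfies Assumption~\ref{ass} with $(L,\sigma,B,\Lambda)=(3,\frac12,1,1)$, GNSC with constant $\frac12$, and uniform RCQ.
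\end{theorem}

\begin{proof}
\emph{The instance.} Define
\[
 a:=\frac{16\epsilon}{\sqrt M},\qquad b:=\frac a{4M},\qquad\kappa:=256M^{3/2}\epsilon,\qquad\beta:=\frac\kappa4,\qquad N:=\lfloor a^{-2}\rfloor .
\]
The hypotheses imply $\epsilon\le1/256$ and
\begin{equation}\label{eq:num}
 \kappa\le\epsilon^2/\delta\le1,\qquad\beta b=Ma^2=256\epsilon^2,\qquad\beta/b=16M^3,\qquad N-M\ge\frac M{512\epsilon^2}.
\end{equation}
For $w\in\RR^N$, let
\[
 \omega(w):=\kappa\big(\sqrt{\kappa^2+\|w\|^2}-\kappa\big),\qquad
 H(w):=\max\Big\{\omega(w),\ \beta\max_j(w_j-b)\Big\}.
\]
Both functions are convex and $\kappa$-Lipschitz. Moreover, $\nabla\omega$ is $1$-Lipschitz, and
\begin{equation}\label{eq:om}
 \tfrac13\min\{\|w\|^2,\kappa\|w\|\}\le\omega(w)\le\tfrac12\|w\|^2 .
\end{equation}
For $x\in\RR^N$, adopt the convention $x_j:=a$ for $j\le0$, and let $(Dx)_j:=x_{j-1}-x_j$. The variable is $z=(x,w,t,y)\in\RR^N\times\RR^N\times\RR\times\RR^{2N}$. The starting point is $z=0$, and
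\begin{gather*}
 \cX:=\cX_1\times\{(w,t):t\ge H(w)\}\times\RR^{2N},\qquad\cX_1:=\{x:a\ge x_1\ge\dots\ge x_N\ge0\},\\
 f(z):=t-\tfrac12\|x\|^2,\qquad g(z):=(Dx-w,\ y).
\end{gather*}
The variables $y$ are padding for the rotation argument.

\emph{Regularity.} On $\cX$, we have $\|x\|\le1$ and $t\ge0$. Also $\|J_g\|\le\sqrt5$ and $\|g(0)\|=a\le1/4$. This verifies parts (a) and (c) of Assumption~\ref{ass}. For any $(u,u')\in\RR^N\times\RR^{2N}$, the direction $(0,-u,\|u\|,u')$ is tangent to $\cX$ at every point. It is mapped by $J_g$ to $(u,u')$ and has norm at most $\sqrt2\|(u,u')\|$. This proves uniform RCQ. Taking $(u,u')=-g(z)$ proves GNSC with constant $1/\sqrt2$.

To bound the rank gap, fix $z\in\cX$ and let $I:=\{j:\beta(w_j-b)=t\}$. If $I$ is nonempty, the entries $w_j$ with $j\in I$ have a common value $s\ge b$, and
\[
 \omega(w)\le t<\beta s\le\kappa\|w\|/4 .
\]
By \eqref{eq:om}, this forces $|I|s^2\le\|w\|^2\le3\beta s$. Hence $|I|\le3\beta/b=48M^3$. Define
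\[
 \cW_z:=\{(0,v,0,v'):\ v_j=0\ \forall j\in I,\ \ \ip{\nabla\omega(w)}v=0\}.
\]
The Jacobian is an isometry on $\cW_z$. For such $v$ and small $|\tau|$, we have $H(w+\tau v)\le t+\frac12\tau^2\|v\|^2$. Therefore \eqref{eq:gap} holds with $\Lambda=1$. With $r=3N$, the rank gap is at most $48M^3+1\le k$.

\emph{No $(\epsilon,\delta)$-KKT point has $x_j=0$ for all $j>N-M$.} Suppose that $z$ is such a point. For $x'\in\cX_1$, let
\[
 w':=w+Dx'-Dx,\qquad z':=\big(x',\,w',\,t+H(w')-H(w),\,y\big).
\]
Then $z'\in\cX$, $J_g(z'-z)=0$, and $\|z'-z\|\le3\|x'-x\|$. So \eqref{eq:kkt} gives $\ip{\nabla f(z)}{z'-z}\ge-3\epsilon\|x'-x\|$. Since $\|w'-Dx'\|=\|w-Dx\|\le\delta$ and $\kappa\delta\le\epsilon^2$, we obtain
\begin{equation}\label{eq:test}
 H(Dx)-H(Dx')+\ip x{x'-x}\le3\epsilon\|x'-x\|+2\epsilon^2,\qquad\forall x'\in\cX_1 .
\end{equation}
We make two choices of $x'$. In both, $0\le x'_j-x_j\le a$ for every $j$.

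First, take the shift $x'_j:=x_{j-M}$. The vector $Dx'$ is a shift of $Dx$ padded with zeros, so $H(Dx')\le H(Dx)$. Because the last $M$ entries of $x$ vanish,
\[
 \sum_j(x'_j-x_j)=Ma,\qquad\|x'\|^2-\|x\|^2=Ma^2 .
\]
Thus $\|x'-x\|\le16\epsilon$, and \eqref{eq:test} gives
\[
 \tfrac12\big(256\epsilon^2-\|x'-x\|^2\big)=\ip x{x'-x}\le50\epsilon^2 .
\]
It follows that $\|x'-x\|^2\ge Ma^2/2$, and hence $x_{j-M}-x_j\ge a/2$ for some $j$. Some entry of $Dx$ is then at least $2b$, so
\begin{equation}\label{eq:steep}
 H(Dx)\ge\beta b=256\epsilon^2 .
\end{equation}

Second, take the average $x'_j:=\frac1{4M}\sum_{i=0}^{4M-1}x_{j-i}$. The entries of $Dx'$ lie in $[0,b]$ and have sum at most $a$. By \eqref{eq:om}, $H(Dx')\le ab/2\le32\epsilon^2$. Moreover, $\ip x{x'-x}\ge0$ and
\[
 \|x'-x\|^2\le a\sum_j(x'_j-x_j)\le2Ma^2=512\epsilon^2 .
\]
Now \eqref{eq:test} gives $H(Dx)\le(32+68+2)\epsilon^2$, which contradicts \eqref{eq:steep}.

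\emph{Each call reveals at most one coordinate of $x$.} Let block $j$ consist of the variables $x_j,w_j,y_{2j-1},y_{2j}$ and the equations $(Dx)_j=w_j$, $y_{2j-1}=0$, $y_{2j}=0$. Suppose that the inputs of a call are supported on $t$, on the blocks before $j$, and on the padding part of block $j$. Then its vector outputs vanish on all blocks after $j$. For the projection, this holds because setting those coordinates to zero maps $\cX$ into itself. For the other outputs, it is immediate.

We apply orthogonal transformations to the variables and to the equations, which preserves all the properties above. Their columns are chosen adaptively, beginning with the column for $t$. At call $j$, first choose the padding columns of block $j$ so that the inputs lie in the span of the columns chosen so far. This is possible because a call has two input vectors in the variable space and one in the equation space. Then choose the remaining columns of block $j$. By the preceding paragraph, the answer does not depend on later choices. If the algorithm stops after $q\le N-M$ calls, treat its output as an input of call $q+1$ and complete the transformations arbitrarily. In the original coordinates, the output has $x_j=0$ for all $j>q$, so it is not an $(\epsilon,\delta)$-KKT point. The last inequality in \eqref{eq:num} completes the proof.
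\end{proof}

\section{The rank gap of a nonnegative Burer--Monteiro clustering model}\label{sec:bm}

Consider $n$ data points and $s$ clusters, and let $V\in\RR^{n\times q}$ with $2\le s\le\min\{n,q\}$. The factorized clustering model of \cite{sahin} minimizes a quadratic function of $V$ subject to
\begin{equation}\label{eq:bm}
 V\in\cX:=\{V:V\ge0,\ \|V\|_F^2\le s\},\qquad g(V):=VV^\top e-e=0,
\end{equation}
where $e$ is the vector of ones. It is proved in \cite[Section~4]{source} that \eqref{eq:bm} satisfies LNSC and violates the extended rCRCQ. The violation occurs at cluster indicator matrices, where $\dim J_g(V)\cE=n$ but $\dim J_g(V)\lin\cT_\cX(V)\le n-1$. The next proposition shows that no further rank is lost anywhere near the feasible set. It uses the row scalings that appear in the proof of uniform RCQ in \cite{source}.

\begin{proposition}\label{prop:bm}
The system \eqref{eq:bm} has rank gap at most $1$ with $(\sigma,B,\Lambda)=(1/\sqrt6,\,1/2,\,1)$. It does not have rank gap zero for any positive $\sigma$ and $B$.
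\end{proposition}

\begin{proof}
The second claim follows from the two ranks quoted above. For the first, take $r=n$ and $V\in\cX_{1/2}$. The entries of $VV^\top e$ lie in $[\frac12,\frac32]$. Since $V\ge0$, each row of $V$ is nonzero and has squared norm at most $\frac32$. For $a\in\RR^n$, let $H_a:=\operatorname{Diag}(a)V$. Then
\[
 J_g(V)[H_a]=\big(\operatorname{Diag}(VV^\top e)+VV^\top\big)a,\qquad
 \|J_g(V)[H_a]\|\ge\tfrac12\|a\|\ge\tfrac1{\sqrt6}\|H_a\|_F .
\]
The subspace $\cW_V:=\{H_a:\ip V{H_a}=0\}$ has dimension $n-1$. For $H\in\cW_V$ and small $|t|$, we have $V+tH\ge0$ and $\|V+tH\|_F^2\le s+t^2\|H\|_F^2$. Rescaling $V+tH$ shows that its distance to $\cX$ is at most $t^2\|H\|_F^2/(2\sqrt s)$. This proves \eqref{eq:gap}, and also that $\cW_V\subseteq\lin\cT_\cX(V)$.
\end{proof}

Starting from the feasible matrix $[e/\sqrt n,0,\dots,0]$, Theorem~\ref{thm:upper} therefore gives an $(\epsilon,\epsilon^2)$-KKT point of the clustering model in $O(\epsilon^{-2}\log^6(2/\epsilon))$ oracle calls. Each projection and each Jacobian--vector product takes $O(nq)$ operations, and the cutting-plane method works in dimension $O(\log(2/\epsilon))$. The data and the size of the problem enter the number of calls only through $L$ and the constants of LNSC.

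\section{Conclusion}

Under LNSC, with the smoothness and regularity constants fixed and a nearly feasible start, the cost of an $(\epsilon,\epsilon^2)$-KKT point is governed by the rank gap. A bounded gap gives the unconstrained order $\epsilon^{-2}$ up to logarithms, for any number of constraints. A growing gap forces a polynomial loss for deterministic methods, and GNSC and uniform RCQ do not prevent it. Two questions remain open. The exponents $1/3$ and $3/2$ of $k$ in our bounds do not match. In addition, while the upper bound covers ordinary $\epsilon$-KKT points, the lower bound grows with $k$ only when the feasibility tolerance is much smaller than the stationarity tolerance.

\begin{thebibliography}{99}
\bibitem{xu} Y.~Xu, \emph{First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems}, SIAM J. Optim., 32 (2022), pp.~1759--1790.
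\end{thebibliography}

\end{document}
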